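# Global optimization in a partially learned subspace of variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active subspace methods for global optimization minimize the objective over an affine subspace spanned by randomly sampled gradients. Existing guarantees require these gradients to span the whole $d_e$-dimensional subspace of variation. We study what happens before they do. For every continuously differentiable objective, a single sampled gradient already yields an $\epsilon$-minimizer with positive probability. For objectives with Lipschitz gradient and Gaussian sampling, we determine the worst-case success probability for every sample size $M$. After normalization, and up to factors depending only on $d_e$, it equals

$$\min\Big\{1,\ \max\big\{M\epsilon^{3(d_e-1)/2},\ (M\epsilon^{(d_e+1)/2})^{d_e/2},\ (M\epsilon^{d_e/2})^{d_e}\big\}\Big\}.$$

A learned subspace of dimension $d<d_e$ succeeds with worst-case probability of order $\epsilon^{(3d_e-2d-1)/2}$, against $\epsilon^{(d_e-d)/2}$ for a random subspace. We deduce that the worst-case iteration complexity of the ASM-GO algorithm of Cartis, Liang, Massart and Otemissov is of exact order $\epsilon^{-d_e^2/(2d_e+2)}$. None of these bounds involves the ambient dimension or the spectrum of the gradient matrix.

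**Keywords:** global optimization, active subspaces, functions with low effective dimension, random embeddings, worst-case complexity.

## 1 Introduction

This paper concerns the unconstrained problem

$$f^*=\min_{x\in\mathbb R^D}f(x),\tag{P}$$

where $f$ is continuously differentiable, need not be convex, and depends on $x$ only through its projection onto an unknown subspace $\mathcal T$ of dimension $d_e$. Cartis, Liang, Massart and Otemissov [1] propose to learn $\mathcal T$ from gradients. They draw $x^1,\dots,x^M$ independently from a density $\rho$, take a basis $A\in\mathbb R^{D\times d}$ of the span of $\nabla f(x^1),\dots,\nabla f(x^M)$, and solve the reduced problem

$$\min_{y\in\mathbb R^d}f(Ay+p),\tag{RP}$$

where $p$ is an anchor point. The range of $A$ estimates the range of the active subspace matrix $C=\int\nabla f(x)\nabla f(x)^T\rho(x)\,dx$.

If the sampled gradients span $\mathcal T$, then (RP) has optimal value $f^*$. By [1, Theorem 3.6], this happens with probability at least $1-\alpha$ once

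$$M\ge \frac{4\lambda_1L^2}{\lambda_{d_e}^2}\log\frac{d_e}{\alpha},\tag{1.1}$$

where $\lambda_1\ge\dots\ge\lambda_{d_e}$ are the nonzero eigenvalues of $C$ and $L$ bounds $\|\nabla f\|$. This says nothing when $M<d_e$. Nor does it give a guarantee that is uniform over smooth objectives, since $\lambda_{d_e}/\lambda_1$ can be arbitrarily small. To optimize, however, one needs only a single good point of $p+\mathcal T$. We therefore ask:

> *How likely is the reduced problem to contain an approximate global minimizer, whether or not the gradients span the subspace of variation?*

**Definition 1.1** ([2]). (RP) is *$\epsilon$-successful* if $f(Ay+p)\le f^*+\epsilon$ for some $y$.

For $M<d_e$, it is not clear that this probability is even positive. The gradients are evaluated at points unrelated to $p$. Unlike Gaussian directions, they may also avoid an open set of lines, as they do for $f(x)=(x_1)_+^2+(x_2)_+^2$.

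### 1.1 Related work

Monte Carlo estimation of active subspaces is analysed in [5, 10, 12] by matrix concentration. Those results control eigenvalues, subspace angles or mean-square errors, and they do not address the optimal value of (RP). Exact recovery of the range is treated in [1, 15], under a lower bound on the smallest nonzero eigenvalue. Chen, Jong and Zhou [4] show that exact spanning admits no distribution-free sample bound, whereas covering most of the probability mass does.

When $A$ is a Gaussian matrix, (RP) attains $f^*$ almost surely if $d\ge d_e$ [16, 3]. For smaller $d$, Cartis, Massart and Otemissov [2] bound the probability of $\epsilon$-success by conic integral geometry; see also [9]. Their argument rests on rotation invariance, which a span of gradients lacks. We are not aware of an earlier counterpart for learned embeddings. Müller [14] uses gradients at distant points in a different way, to build non-local search directions.

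Our starting point is the optimality condition of the proximal map [13]. The same kind of identity is used in [17, 11] to recover the solution of a regularized problem from one gradient, evaluated at a computed point. Here the point is random, and the main task is to measure the set of points that work.

### 1.2 Contributions

Let $H$ be a Lipschitz constant of $\nabla f$, let $R$ bound the distance from $p$ to a global minimizer, and put $\delta=\sqrt{2\epsilon/(HR^2)}$. We prove the following.

- One gradient suffices. For every continuously differentiable objective, (RP) with $M=1$ is $\epsilon$-successful with positive probability (Theorem 2.3). Global convergence therefore needs neither growing samples nor bounded gradients, provided the anchors do not escape to infinity (Theorem 5.1).
- We find the order of the worst-case success probability jointly in $M$ and $\delta$ (Theorem 4.3). It follows three different power laws before it saturates. The key tool is an inequality between two volumes (Lemma 3.3).
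- At subspace dimension $d<d_e$, the worst-case probability has order $\delta^{3d_e-2d-1}$, and a convex objective attains it (Theorem 4.3). For $d=1$, this is the cube of the corresponding probability for a random line.
- We obtain matching upper and lower iteration bounds for the algorithms ASM-GO and A-ASM of [1] (Theorem 5.2).

Gradients are assumed exact. The constants depend on $d_e$, and we do not optimize this dependence.

### 1.3 Paper outline and notation

Section 2 treats a single gradient. Section 3 bounds the success probability from below, Section 4 shows that the bounds are sharp, and Section 5 applies them to algorithms.

We write $\|\cdot\|$ for the Euclidean norm, $|X|$ for the Lebesgue measure of a set $X$, $e_1$ for the first coordinate vector, and $t_+=\max\{t,0\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $d_e$ and on the constant $a$ of Assumption 3.2.

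## 2 The reduced problem with a single gradient

The following assumption is in force throughout. It allows $d_e=D$.

**Assumption 2.1.** The function $f$ is continuously differentiable and attains its minimum. It satisfies $f(x)=f(UU^Tx)$ for some $U\in\mathbb R^{D\times d_e}$ with orthonormal columns, and $d_e$ is the smallest dimension for which this holds. The density $\rho$ has support $\mathbb R^D$.

**Lemma 2.2.** For every $p$ and every $\epsilon>0$, there are $x\in\mathbb R^D$ and $t>0$ with $f(p-t\nabla f(x))<f^*+\epsilon$.

*Proof.* Let $x^*$ be a global minimizer, and choose $t$ with $\|x^*-p\|^2<2t\epsilon$. The function $f+\|\cdot-p\|^2/(2t)$ is coercive, so it has a minimizer $x$. Comparison with $x^*$ gives $f(x)<f^*+\epsilon$, and stationarity gives $x=p-t\nabla f(x)$. ∎

**Theorem 2.3.** For all $\epsilon,B>0$ there is $\tau>0$ such that, whenever $\|U^Tp\|\le B$, (RP) with $M=1$ is $\epsilon$-successful with probability at least $\tau$.

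*Proof.* The set $O$ of pairs $(p,x)$ such that $f(p-t\nabla f(x))<f^*+\epsilon$ for some $t$ is open. By Lemma 2.2, each section $O_p$ is nonempty, so $\tau(p):=\int_{O_p}\rho>0$. Since $O$ is open, Fatou's lemma shows that $\tau(\cdot)$ is lower semicontinuous. It depends only on $U^Tp$, so it has a positive minimum over $\|U^Tp\|\le B$. ∎

**Example 2.4.** Lipschitz continuity of $f$ would not be enough. Let $f(x)=\max_{i\le d_e}|x_i-1|$ and $p=0$. Almost every gradient is a signed coordinate vector. For $M<d_e$, the optimal value of (RP) is thus almost surely $1$, while $f^*=0$.

## 3 Estimating the probability of $\epsilon$-success

Quantitative bounds require two further assumptions.

**Assumption 3.1.** We have $d_e\ge2$, the gradient of $f$ is $H$-Lipschitz, and some global minimizer lies within distance $R$ of $p$.

**Assumption 3.2.** For $x\sim\rho$, the vector $Z=U^T(x-p)/R$ has density at least $a>0$ on the ball $\{\|z\|\le3\}$.

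For $\rho=\mathcal N(p,R^2I_D)$, the vector $Z$ is standard Gaussian, and $a$ depends only on $d_e$.

We normalize the problem by setting

$$h(z)=\frac{f(p+RUz)-f^*}{HR^2},\qquad u=\sqrt{2h},\qquad \delta=\sqrt{\frac{2\epsilon}{HR^2}}.\tag{3.1}$$

Then $h\ge0$ has $1$-Lipschitz gradient and vanishes at some $z^*$ with $\|z^*\|\le1$. For any nonnegative $h$ with $1$-Lipschitz gradient, $0\le h(z-\nabla h(z))\le h(z)-\frac12\|\nabla h(z)\|^2$. Hence

$$\|\nabla h\|\le u,\qquad\text{and}\qquad u\text{ is }1\text{-Lipschitz}.\tag{3.2}$$

In particular $u(0)\le1$, so we assume from now on that $0<\delta\le1$.

Call a linear subspace of $\mathbb R^{d_e}$ *successful* if it meets $G=\{u\le\delta\}$. With $z^j=U^T(x^j-p)/R$, we have $\nabla f(x^j)=HR\,U\nabla h(z^j)$. Thus (RP) is $\epsilon$-successful exactly when

$$V_M=\operatorname{span}\{\nabla h(z^1),\dots,\nabla h(z^M)\}$$

is successful.

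The next lemma compares the volume on which the gradient is nonzero with the volume on which it spans a successful line. If the first is small, then $h$ must descend steeply, which forces the second to be larger. We state the lemma in any dimension $k\le d_e$, because it will be applied to slices of $h$.

**Lemma 3.3.** Let $h:\mathbb R^k\to[0,\infty)$ have $1$-Lipschitz gradient, and let $u=\sqrt{2h}$. Suppose that $u(0)>\delta$, and that $u(\bar z)\le\delta/4$ for some $\bar z$ with $\|\bar z\|\le1$. Define

$$E=\{\|z\|\le2:\nabla h(z)\ne0\},\qquad S=\{\|z\|\le2: u(t\nabla h(z))\le\delta\text{ for some }t\in\mathbb R\}.$$

Then:

1. $|E|\gtrsim\delta^k$, and $|E|\gtrsim1$ if $h$ is convex;
2. $|S|\gtrsim\delta^{3(k-1)}$ if $k\ge2$;
3. $|S|\,|E|^{k-2}\gtrsim\delta^{k^2-1}$ if $k\ge2$.

*Proof.* Along a segment or circle in $\{\|z\|\le2\}$, the function $u$ is $1$-Lipschitz in arc length. Outside $E$, its derivative is zero wherever it exists. Therefore:

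(∗) The length of the part of the curve lying in $E$ is at least the oscillation of $u$ along the curve.

*Part 1.* Let $w\perp\bar z$ with $\|w\|\le\delta/8$. Then $u(w)\ge7\delta/8$ and $u(w+\bar z)\le3\delta/8$. By (∗), the segment $[w,w+\bar z]$ meets $E$ in length at least $\delta/2$. Integrating over $w$ gives $|E|\gtrsim\delta^k$.

If $h$ is convex, every $z$ with $\langle\nabla h(0),z\rangle\ge0$ satisfies $h(z)\ge h(0)>h(\bar z)$, and so is not stationary. Thus $E$ contains a half-ball of radius $2$.

*Part 2.* The function

$$m(r)=\min_{\|z\|\le r}h(z)=\min_{\|z\|\le1}h(rz)$$

is nonincreasing and Lipschitz on $[0,1]$, with $m(0)>\delta^2/2$ and $m(1)\le\delta^2/32$. Let $I$ be the set of $r\in(0,1)$ at which $m(r)\le\delta^2/8$ and $\mu(r):=-m'(r)$ exists and is positive. Then

$$\int_I\mu(r)\,dr=\delta^2/8-m(1)\ge3\delta^2/32.\tag{3.3}$$

For $r\in I$, let $z_r$ minimize $h$ over $\{\|z\|\le r\}$, so that $u(z_r)\le\delta/2$. We have $\|z_r\|=r$, since otherwise $m$ would be constant on $[\|z_r\|,r]$. By the Lagrange condition, $\nabla h(z_r)$ is a multiple of $z_r$. The function $s\mapsto h(sz_r/r)-m(s)$ is nonnegative and vanishes at $s=r$, so its derivative there is zero. This identifies the multiple:

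$$\nabla h(z_r)=-\mu(r)\,z_r/r.$$

By (3.2), $\mu(r)\le\delta/2$. Put $b(r)=\delta\mu(r)/2\le1/4$. If $\|z-z_r\|\le b(r)$, then

$$\Big\|-\frac r{\mu(r)}\nabla h(z)-z_r\Big\|=\frac r{\mu(r)}\|\nabla h(z)-\nabla h(z_r)\|\le\frac\delta2 .$$

Since $u(z_r)\le\delta/2$ and $u$ is $1$-Lipschitz, $S$ contains the ball of radius $b(r)$ about $z_r$.

The Vitali covering lemma [7, Section 1.5] states that a family of nondegenerate closed intervals of bounded length has a countable disjoint subfamily such that every interval meets a selected one of at least half its length. Apply it to the intervals $[r-b(r),r+b(r)]$, $r\in I$. Let $r_i$ be the selected centres and $b_i=b(r_i)$. Every $r\in I$ then satisfies $b(r)\le2b_i$ and $|r-r_i|\le3b_i$ for some $i$. The balls of radius $b_i$ about the $z_{r_i}$ lie in disjoint spherical shells, so

$$\int_Ib(r)^{k-1}dr\le\sum_i6b_i(2b_i)^{k-1}\lesssim|S|.$$

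By Jensen's inequality, the left side is at least $|I|^{2-k}(\int_Ib)^{k-1}$. With (3.3), this gives

$$|S|\,|I|^{k-2}\gtrsim\delta^{3(k-1)}.\tag{3.4}$$

Part 2 follows because $|I|\le1$.

*Part 3.* Suppose first that $u\le\delta$ on an entire sphere centred at the origin. Then $S=E$, and Part 1 gives $|S||E|^{k-2}\gtrsim\delta^{k(k-1)}\ge\delta^{k^2-1}$.

Otherwise, for each $r\in I$ there is $y_r$ with $\|y_r\|=r$ and $u(y_r)>\delta$. Note that $r\ge u(0)-u(z_r)\ge\delta/2$. Let $\Pi$ be a two-dimensional subspace containing $z_r$ and $y_r$. For $w\perp\Pi$ with $\|w\|\le\delta/16$, the circle $\{\|z\|=r\}\cap(w+\Pi)$ contains the points

$$w+\sqrt{1-\|w\|^2/r^2}\;z_r\qquad\text{and}\qquad w+\sqrt{1-\|w\|^2/r^2}\;y_r .$$

These lie within $2\|w\|\le\delta/8$ of $z_r$ and $y_r$, respectively. By (∗), the circle meets $E$ in length at least $\delta/4$.

If $\varphi$ is the angle in $\Pi$, the surface measure of the sphere is $r\,d\varphi\,dw$, which dominates arc length times $dw$. So $E$ meets the sphere of radius $r$ in area $\gtrsim\delta^{k-1}$. Integrating over $r\in I$ gives $|E|\gtrsim|I|\delta^{k-1}$. Together with (3.4),

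$$|S||E|^{k-2}\gtrsim\delta^{3(k-1)+(k-1)(k-2)}=\delta^{k^2-1}.\qquad∎$$

We now measure the effect of one more gradient on a subspace $V\subseteq\mathbb R^{d_e}$. Let

$$q(V)=\mathbb P[\nabla h(Z)\notin V],\qquad s(V)=\mathbb P[V+\operatorname{span}\nabla h(Z)\text{ is successful}].$$

**Lemma 3.4.** Let Assumptions 3.1 and 3.2 hold, and let $V$ be an unsuccessful subspace of codimension $k$. Then

$$q(V)\gtrsim\delta^{d_e},\qquad\text{and}\qquad q(V)\gtrsim\delta^{d_e-1}\text{ if }f\text{ is convex}.\tag{3.5}$$

If $k\ge2$, then also

$$s(V)\gtrsim\delta^{d_e+2k-3},\tag{3.6}$$

$$s(V)\,q(V)^{k-2}\gtrsim\delta^{(k-1)(d_e+1)}.\tag{3.7}$$

*Proof.* The whole space is successful, so $k\ge1$. Write $z^*=v^*+w^*$ with $v^*\in V$ and $w^*\in V^\perp$. Let $Y$ be the ball of radius $\delta/4$ about $v^*$ in $V$, whose volume is $\asymp\delta^{d_e-k}$. If $V=\{0\}$, we give $Y$ unit mass.

For $v\in Y$, define $h_v(w)=h(v+w)$ on $V^\perp$. We have $u(v)>\delta$ because $V$ is unsuccessful, and $u(v+w^*)\le\delta/4$ by (3.2). So Lemma 3.3 applies to $h_v$, and gives sets $E_v$ and $S_v$.

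The vector $\nabla h_v(w)$ is the projection of $\nabla h(v+w)$ onto $V^\perp$. Hence $w\in E_v$ implies $\nabla h(v+w)\notin V$. If $w\in S_v$, then $v+t\nabla h_v(w)\in G$ for some $t$, and this point lies in $V+\operatorname{span}\nabla h(v+w)$. In both cases $\|v+w\|<3$, so

$$q(V)\ge a\int_Y|E_v|\,dv,\qquad s(V)\ge a\int_Y|S_v|\,dv.$$

Parts 1 and 2 of Lemma 3.3 give (3.5) and (3.6). Hölder's inequality and Part 3 give

$$s(V)q(V)^{k-2}\gtrsim\Big(\int_Y\big(|S_v||E_v|^{k-2}\big)^{1/(k-1)}dv\Big)^{k-1}\gtrsim\big(\delta^{d_e-k}\delta^{k+1}\big)^{k-1}.\qquad∎$$

Define

$$\Phi(M,\delta)=\min\Big\{1,\ \max\big\{M\delta^{3(d_e-1)},\ (M\delta^{d_e+1})^{d_e/2},\ (M\delta^{d_e})^{d_e}\big\}\Big\}.$$

The first term in the maximum is largest for $M\le\delta^{3-d_e}$, the second for $\delta^{3-d_e}\le M\le\delta^{1-d_e}$, and the third for $M\ge\delta^{1-d_e}$. The value $1$ is reached at $M=\delta^{-d_e}$.

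**Theorem 3.5.** Under Assumptions 3.1 and 3.2, for every $M\ge1$,

$$\mathbb P[\text{(RP) is }\epsilon\text{-successful}]\gtrsim\Phi(M,\delta).$$

*Proof.* We may assume that $\{0\}$ is unsuccessful. We repeatedly use $1-(1-t)^n\ge\frac12\min\{1,nt\}$ for $t\in[0,1]$.

By (3.6) with $k=d_e$, each gradient alone succeeds with probability $\gtrsim\delta^{3(d_e-1)}$. This gives the first term of $\Phi$. For integers $d_e\ge2$ we have $3(d_e-1)\le d_e(d_e+1)/2\le d_e^2$. So when $M<d_e$, the first term dominates the others up to constants, and we are done.

Now let $M\ge d_e$, and form $d_e$ disjoint blocks of $N=\lfloor M/d_e\rfloor\asymp M$ samples. For a subspace $V$, let $P_k(V)$ be the probability that $V$ and the gradients from $k$ blocks together span a successful subspace. Let $P_k$ be the infimum of $P_k(V)$ over all $V$ of codimension at most $k$.

We have $P_0=1$. If $V$ is successful or has codimension less than $k$, then $P_k(V)\ge P_{k-1}$. In the remaining case, conditioning on the first block gives

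$$P_k(V)\ge\tfrac12\min\{1,Nq(V)\}\,P_{k-1},\qquad P_k(V)\ge\tfrac12\min\{1,Ns(V)\}.\tag{3.8}$$

The first inequality and (3.5) give $P_{d_e}\gtrsim\min\{1,N\delta^{d_e}\}^{d_e}$. This is the third term of $\Phi$.

For the second term, put $\theta=\min\{1,(N\delta^{d_e+1})^{1/2}\}$. We show by induction that $P_k\gtrsim\theta^k$ for $2\le k\le d_e$. The case $k=2$ holds because $P_1\gtrsim\min\{1,N\delta^{d_e}\}\ge\theta^2$, while (3.6) gives $Ns(V)\gtrsim\theta^2$ in codimension $2$.

For $k\ge3$, it suffices to consider an unsuccessful $V$ of codimension $k$. If $Nq(V)\ge\theta$, the first inequality in (3.8) gives $P_k(V)\gtrsim\theta^k$. If $Nq(V)<\theta$, then (3.7) gives

$$Ns(V)\gtrsim\frac{(N\delta^{d_e+1})^{k-1}}{(Nq(V))^{k-2}}\ge\frac{\theta^{2(k-1)}}{\theta^{k-2}}=\theta^k,$$

and the second inequality in (3.8) applies. ∎

The cost of solving (RP) depends on its dimension, so it is also natural to sample until the span reaches a prescribed dimension $d\le d_e$. This takes finitely many samples almost surely. Indeed, $q(V)=0$ for a proper subspace $V$ would force $\nabla h\in V$ everywhere, contrary to the minimality of $d_e$.

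**Corollary 3.6.** Let Assumptions 3.1 and 3.2 hold, and let $1\le d<d_e$. If gradients are sampled until their span has dimension $d$, then (RP) is $\epsilon$-successful with probability $\gtrsim\delta^{3d_e-2d-1}$.

*Proof.* Condition on the samples up to the first time that the span $V$ has dimension $d-1$. If $V$ is successful, so is the final span. Otherwise, apply (3.6) with $k=d_e-d+1$ to the next sample. ∎

## 4 Worst-case objectives

In this section $\rho=\mathcal N(p,R^2I_D)$, so the $z^j$ are standard Gaussian. We write $z=(z_1,z')\in\mathbb R\times\mathbb R^{d_e-1}$.

We construct nonnegative functions $h$ with $1$-Lipschitz gradient whose zero set contains $e_1$ and contains no line. For such an $h$, the objective $f(x)=HR^2h(U^T(x-p)/R)$ has effective dimension $d_e$ and satisfies Assumptions 2.1 and 3.1.

We use one standard fact. If $W$ is a uniformly distributed subspace of $\mathbb R^{d_e}$ of dimension $1\le j<d_e$, then $\operatorname{dist}(e_1,W)^2$ has the $\mathrm{Beta}(\frac{d_e-j}2,\frac j2)$ distribution. Hence

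$$\mathbb P[\operatorname{dist}(e_1,W)\le\beta]\asymp\beta^{d_e-j}\qquad(0<\beta\le1).\tag{4.1}$$

The first construction is a narrow well that points at the anchor. It is an elongated, multivariate version of the bump in [1, Example 3.3].

**Lemma 4.1.** Let $\delta\le1/6$ and $3\delta\le\ell\le1/2$. There is an objective satisfying Assumptions 2.1 and 3.1, with bounded gradient, such that for all $M\ge1$,

$$\mathbb P[\text{(RP) is }\epsilon\text{-successful}]\lesssim M\delta^{3(d_e-1)}\ell^{2-d_e}+(M\ell\delta^{d_e-1})^{d_e}.\tag{4.2}$$

*Proof.* The function $\Psi(\xi)=1-(1-\|\xi\|^2)_+^2$ has gradient $4(1-\|\xi\|^2)_+\,\xi$, which is $8$-Lipschitz. Let

$$\Lambda=\operatorname{diag}\Big(\frac1\ell,\frac1{3\delta},\dots,\frac1{3\delta}\Big),\qquad h(z)=\delta^2\Psi(\Lambda(z-e_1)).$$

Then $\nabla h$ is $\frac89$-Lipschitz, and $e_1$ is the only zero of $h$. Outside the ellipsoid $\mathcal E=\{\|\Lambda(z-e_1)\|<1\}$ we have $h=\delta^2$ and $\nabla h=0$. In particular $G\subset\mathcal E$.

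We bound the probability that $V_M$ meets $\mathcal E$. This requires either $d_e$ samples in $\mathcal E$, or $j<d_e$ samples in $\mathcal E$ whose gradients span a subspace meeting $\mathcal E$.

On $\mathcal E$, the Gaussian law is at most $|\mathcal E|$ times the uniform law, and $|\mathcal E|\asymp\ell\delta^{d_e-1}$. For $j$ independent uniform points $z^i\in\mathcal E$, the vectors $\xi^i=\Lambda(z^i-e_1)$ are uniform in the unit ball, and $\nabla h(z^i)$ is a positive multiple of $\Lambda\xi^i$. So the gradients span $\Lambda W$, where $W$ is a uniformly distributed subspace of dimension $j$.

Every $z\in\mathcal E$ satisfies $z_1\ge1/2$ and $\|z'\|\le6\delta z_1$. If $z=\Lambda\xi$ with $\xi\in W$, this reads $\xi_1>0$ and $\|\xi'\|\le\beta\xi_1$, where $\beta=18\delta^2/\ell\le1$. Thus $\operatorname{dist}(e_1,W)\le\beta$. By (4.1) and a union bound over sets of samples,

$$\mathbb P[V_M\cap\mathcal E\ne\emptyset]\lesssim\sum_{j=1}^{d_e}(M|\mathcal E|)^j\beta^{d_e-j}\lesssim M|\mathcal E|\beta^{d_e-1}+(M|\mathcal E|)^{d_e}.\qquad∎$$

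The second construction is convex. Its gradient has a component towards the minimizers only inside a thin tube.

**Lemma 4.2.** Let $\delta\le1/6$. There is a convex objective satisfying Assumptions 2.1 and 3.1 with the following properties.

1. For every $M$, (RP) is $\epsilon$-successful with probability $\lesssim M\delta^{d_e-1}$.
2. For $M=d<d_e$, the gradients are almost surely linearly independent, and (RP) is $\epsilon$-successful with probability $\lesssim\delta^{3d_e-2d-1}$.

*Proof.* Put $\sigma=5\delta$, $\zeta(z')=\sqrt{1+\|z'\|^2/\sigma^2}-1$ and $\chi(s)=\int_0^s\min\{1,t_+\}\,dt$. Define

$$h(z)=\tfrac15\|z'\|^2+\tfrac{\sigma^2}5\big[\zeta(z')+\chi(1-z_1-\zeta(z'))\big].$$

The map $(s,t)\mapsto s+\chi(t-s)$ is convex and nondecreasing in each variable, and $\zeta$ is convex. So $h$ is convex. It is nonnegative, and its zero set is the half-line $\{z'=0,\ z_1\ge1\}$.

We have $\|\nabla\zeta\|\le\sigma^{-1}$, and $\nabla\zeta$ is $\sigma^{-2}$-Lipschitz. Also $\chi'$ is $1$-Lipschitz with values in $[0,1]$. Hence the Lipschitz constant of $\nabla h$ is at most $\frac15[2+\sigma^2(\sigma^{-2}+1+\sigma^{-2})]\le1$.

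If $z_1\le1/2$, then $h(z)\ge\frac{\sigma^2}5\chi(\frac12)=\frac58\delta^2$, so $z\notin G$. Points of $G$ also have $\|z'\|\le2\delta$. Therefore

$$G\subset\{z_1>1/2,\ \|z'\|\le4\delta z_1\}.\tag{4.3}$$

With $\chi'$ evaluated at $1-z_1-\zeta(z')$, the gradient is

$$\nabla h(z)=\tfrac15\Big(-\sigma^2\chi',\ \Big(2+\frac{1-\chi'}{1+\zeta}\Big)z'\Big).$$

It is thus a positive multiple of $(\nu(z),z')$, where $|\nu(z)|\le\sigma^2/2$. Moreover, $\nu(z)\ne0$ requires $\zeta(z')<1-z_1$, and hence

$$z\in Q:=\{\|z'\|\le\sigma(2+|z_1|)\}.$$

The Gaussian measure of $Q$ is $\lesssim\delta^{d_e-1}$. By (4.3), success requires a sample in $Q$. This proves Part 1.

For Part 2, the $d\le d_e-1$ Gaussian vectors $(z^j)'$ are almost surely linearly independent, and so are the gradients. If $V_d$ is successful, (4.3) provides coefficients $c_j$ with

$$\sum_jc_j\nu(z^j)>0,\qquad\Big\|\sum_jc_j(z^j)'\Big\|\le4\delta\sum_jc_j\nu(z^j).$$

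Among the indices with $\nu(z^j)\ne0$, let $i$ maximize $|c_j|$. Then $c_i\ne0$ and $z^i\in Q$. Dividing by $|c_i|$ shows that $(z^i)'$ lies within $2d\delta\sigma^2=50d\delta^3$ of the span of the other $(z^j)'$.

For a fixed $i$, condition on $z^i_1$ and on the other samples. These constraints confine $(z^i)'$ to the product of a $(d-1)$-dimensional ball of radius $\sigma(2+|z_1^i|)$ and a $(d_e-d)$-dimensional ball of radius $50d\delta^3$. Taking expectations and summing over $i$ bounds the probability by a constant times $\delta^{d-1+3(d_e-d)}$. ∎

We can now state the main result.

**Theorem 4.3** (Worst-case success probability). Let $D\ge d_e\ge2$, $\rho=\mathcal N(p,R^2I_D)$ and $0<\delta\le1$. Take infima over all objectives of effective dimension $d_e$ satisfying Assumptions 2.1 and 3.1. With constants depending only on $d_e$, the following hold.

1. If $M\ge1$ gradients are sampled, then
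$$\inf_f\ \mathbb P[\text{(RP) is }\epsilon\text{-successful}]\asymp\Phi(M,\delta).$$
2. If gradients are sampled until their span has dimension $d$, where $1\le d<d_e$, then
$$\inf_f\ \mathbb P[\text{(RP) is }\epsilon\text{-successful}]\asymp\delta^{3d_e-2d-1}.$$
The same holds for the infimum over convex objectives.

*Proof.* The lower bounds are Theorem 3.5 and Corollary 3.6. The upper bounds are trivial for $\delta>1/6$, so let $\delta\le1/6$. Part 2 then follows from Lemma 4.2.

For Part 1, the first term in (4.2) is nonincreasing in $\ell$ and the second is increasing. Both equal $(M\delta^{d_e+1})^{d_e/2}$ at $\ell_0=(M\delta^{d_e-3})^{-1/2}$. There are three cases.

- If $\ell_0\in[3\delta,1/2]$, take $\ell=\ell_0$.
- If $\ell_0>1/2$, take $\ell=1/2$. The first term dominates and is $\lesssim M\delta^{3(d_e-1)}$.
- If $\ell_0<3\delta$, take $\ell=3\delta$. The second term dominates and is $\lesssim(M\delta^{d_e})^{d_e}$. ∎

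**Remark 4.4** (Comparison with random embeddings). If $A$ is a $D\times d$ Gaussian matrix with $d<d_e$, then (RP) is $\epsilon$-successful exactly when the uniformly distributed subspace $\operatorname{range}(U^TA)$ meets $G$. The set $G$ contains the ball of radius $\delta$ about $z^*$. So (4.1) gives a success probability $\gtrsim\delta^{d_e-d}$, which is the argument of [2]. This order is attained by $h=\frac12\|z-e_1\|^2$.

In the worst case, a learned subspace is therefore less likely to succeed than a random one at every dimension $d<d_e$. The ratio of the two worst-case probabilities has order $\delta^{2d_e-d-1}$.

The worst objectives depend on $\epsilon$. For a fixed objective with an isolated minimizer, the loss is bounded as $\epsilon\to0$. The proof is the Alexandrov–Bakelman–Pucci argument [8, Section 9.1].

**Lemma 4.5.** Let Assumption 3.1 hold, and suppose that $z^*$ is an isolated zero of $h$. There is $c_f>0$, independent of $\epsilon$, such that for $M\le d_e$ the probability of $\epsilon$-success is at least $c_f^M$ times that of a $D\times M$ Gaussian embedding.

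*Proof.* Choose $r\le1$ with $\eta:=\min_{\|z-z^*\|=r}h(z)>0$. If $\|g\|<\eta/r$, the function $h(z)-\langle g,z-z^*\rangle$ attains its minimum over $\{\|z-z^*\|\le r\}$ at an interior point, where $\nabla h=g$. So $\nabla h$ maps this ball onto a set containing $\{\|g\|<\eta/r\}$.

A $1$-Lipschitz map does not increase volume. Hence the law of $\nabla h(Z)$ dominates $a$ times Lebesgue measure on $\{\|g\|<\eta/r\}$, which is $c_f$ times the uniform law for some $c_f>0$. Finally, $M$ independent uniform points of this ball span a uniformly distributed subspace. ∎

## 5 Convergence and complexity of active subspace methods

At iteration $k\ge1$, the methods below form (RP) at an anchor $p^{k-1}$, which may depend on the whole past. They differ in the gradients they use.

- **Fixed sample size** draws $M$ fresh gradients at each iteration.
- **ASM-GO** [1] draws $k$ fresh gradients at iteration $k$.
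- **A-ASM** [1] draws one gradient and keeps all earlier ones.

We run them in exact arithmetic and without a termination test. Let $K_\epsilon$ be the first iteration whose reduced problem is $\epsilon$-successful. Solving that problem to accuracy $\epsilon$ gives a $2\epsilon$-minimizer of (P).

**Theorem 5.1** (Global convergence). Let only Assumption 2.1 hold. For each of the three methods, including $M=1$, the following holds almost surely. Either $\|U^Tp^k\|\to\infty$, or for every $\epsilon>0$ infinitely many reduced problems are $\epsilon$-successful.

*Proof.* Suppose that $\|U^Tp^k\|$ returns infinitely often below some bound. By Theorem 2.3, the conditional probabilities of $\epsilon$-success given the past then have a divergent sum. The conditional Borel–Cantelli lemma [6, Theorem 4.3.4] states that adapted events occur infinitely often almost surely on the set where this sum diverges. Apply it with $\epsilon=1/n$ for all $n\ge1$. ∎

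**Theorem 5.2** (Iteration complexity). Let Assumptions 3.1 and 3.2 hold at every anchor, with the same $H$, $R$ and $a$. Then $\mathbb E K_\epsilon$ is at most a constant times the following quantities.

| Method | Objectives | Order of the bound |
|---|---|---|
| Fixed sample size $M$ | general | $1/\Phi(M,\delta)$ |
| ASM-GO | general | $\delta^{-d_e^2/(d_e+1)}$ |
| A-ASM | general | $\delta^{-d_e}$ |
| A-ASM | convex | $\delta^{-(d_e-1)}$ |

For $p^k\equiv p$ and $\rho=\mathcal N(p,R^2I_D)$, each bound is attained up to a constant by some objective.

*Proof.* *Upper bounds.* The first row follows by applying Theorem 3.5 conditionally at each iteration.

For ASM-GO, let $K_0=\lceil\delta^{-d_e^2/(d_e+1)}\rceil$. For $k\ge K_0$,

$$\Phi(k,\delta)\ge\min\{1,(K_0\delta^{d_e})^{d_e}\}\ge\delta^{d_e^2/(d_e+1)}\ge1/K_0.$$

Hence $\mathbb EK_\epsilon\lesssim K_0$.

For A-ASM, consider the current span at the start of an iteration. If it is successful for the current anchor, the iteration succeeds. Otherwise, by (3.5), its dimension grows with conditional probability $\gtrsim\delta^{d_e}$, or $\gtrsim\delta^{d_e-1}$ if $f$ is convex. Success is certain after $d_e$ increases, which gives both bounds.

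*Lower bounds.* We may assume $\delta\le1/6$. The first row follows from Theorem 4.3, since $K_\epsilon$ is geometric.

For the next two rows, use Lemma 4.1 with $\ell=3\delta$. The success probability with $M$ gradients is then $\lesssim M\delta^{2d_e-1}+(M\delta^{d_e})^{d_e}$. For ASM-GO, summing over iterations gives

$$\mathbb P[K_\epsilon\le K]\lesssim K^2\delta^{2d_e-1}+K^{d_e+1}\delta^{d_e^2}.$$

Since $2d_e^2/(d_e+1)\le2d_e-1$, this probability is at most $1/2$ for $K\le c\,\delta^{-d_e^2/(d_e+1)}$, with $c>0$ small enough.

For A-ASM, $\mathbb P[K_\epsilon\le K]$ is the success probability with $K$ gradients. It is at most $1/2$ for $K\le c\,\delta^{-d_e}$. The last row follows in the same way from Part 1 of Lemma 4.2. ∎

**Remark 5.3.** The first three lower bounds also hold if the anchor is moved whenever a strictly better point is found. The proof of Lemma 4.1 bounds the probability of meeting the well at all, and until that happens every reduced objective is constant.

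**Remark 5.4.** The implementation of A-ASM in [1] stops once five consecutive gradients fail to enlarge the span. This test does not certify success, even for convex objectives. In Lemma 4.2, the first $d_e+4$ samples all avoid $Q$ with probability $1-O(\delta^{d_e-1})$. The method then stops having searched only within the hyperplane $\{z_1=0\}$, which contains no $\epsilon$-minimizer.
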